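\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[british]{babel}
\usepackage[colorlinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ic}{I_{\mathrm{circ}}}
\newcommand{\Is}{I_{\mathrm{slit}}}

\begin{document}
\title{Sharp Limits on Stable Formulas for Even Central Binomial Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits on Stable Formulas for Binomial Moments}
\institute{}
\maketitle

\begin{abstract}
Skorski gave two formulas for the $d$-th central moment of $\mathrm{Binom}(n,p)$. One is a short polynomial in $n$ and the variance. The other is a sum of non-negative terms built from about $d/2$ differences $n-1,n-2,\ldots$. For even $d$, we determine how far the stability of the first and the number of differences in the second can be improved.

Let $\kappa$ be the factor by which the terms of a formula cancel, and let $n\geqslant d$. The variance formula needs $n=\Omega(d^3)$ to keep $\kappa$ bounded. An equally short formula achieves $\log\kappa\leqslant(1+d/n)\,d^2/(6n)$ for all $p$. In the worst case over $p$, as $d$ and $n/d$ grow, \emph{no polynomial formula in fixed polynomial variables improves the constant $1/6$}.

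For branch-free rational formulas that avoid cancellation at every $n\geqslant1$, the least number of differences $n-a$ is \emph{$\gamma d+O(1)$, for an explicit constant $\gamma\approx0.179$}. With fewer differences, the worst-case condition number grows exponentially in the deficit.

\keywords{Binomial Distribution \and Central Moments \and Numerical Stability \and Lower Bounds.}
\end{abstract}

\section{Introduction}

\subsection{Background and Related Work}

A central moment of the binomial distribution can be written in many ways, which behave very differently under rounding. Knoblauch's closed form~\cite{knoblauch} is an alternating sum. Skorski~\cite{skorski} proposed two replacements, partly on numerical grounds. His \emph{variance formula} is a compact polynomial in $n$ and $p(1-p)$, but its terms still have both signs. His \emph{stable formula} has non-negative terms, but it involves $\binom nk$ for all $k\leqslant d/2$, and so a growing list of differences $n-j$. This raises two questions. Could better variables make a short formula stable? How many of the differences are really needed?

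Later work treats the size of raw moments~\cite{ahle} and formulas for absolute moments~\cite{elezovic}. We know of no earlier lower bound for either question. Our measures of stability are standard. Cancellation in a polynomial expansion is measured as in Farouki and Goodman~\cite{farouki}, who compare bases on an interval. Cancellation-free formulas obey the ``no inaccurate cancellation'' rule of Demmel et al.~\cite{demmel}, and extend the subtraction-free expressions of~\cite{fomin}.

Our lower bounds come from evaluating a formula at a negative or fractional number of trials. For the fair coin, negative $n$ gives the classical secant power polynomials (see~\cite{sokal}). At fractional $n$ we find sign oscillations like those known for Bernoulli-type polynomials, whose zeros cluster at integers (see~\cite{stampach}). Our constructions use the path expansion of moments due to Flajolet~\cite{flajolet} and Viennot~\cite{viennot}, a positivity theorem of Krivine~\cite{krivine}, and a multiplier that goes back to Poincar\'e~\cite{poincare}.

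\subsection{Summary of Contributions}
For even orders $d$, and in the models defined below, we prove:
\begin{itemize}
\item \textbf{a lower bound for the variance formula}, which needs $n=\Omega(d^3)$ for bounded cancellation;
\item \textbf{an equally short formula} for which $n\geqslant d^2$ is enough;
\item \textbf{a matching lower bound for all fixed polynomial variables}, including the leading constant;
\item \textbf{the exact cost of avoiding cancellation}, $\gamma d+O(1)$ differences;
\item \textbf{exponential ill-conditioning} below this number, as an application.
\end{itemize}

\subsection{Preliminaries}

\subsubsection{Moments}
Throughout, $d=2m$ is a positive even integer, $0<p<1$, and
\[
q=1-p,\qquad v=pq,\qquad \delta=q-p,\qquad w=\delta^2=1-4v.
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences. We set
\[
\mu_d(z,p)=d!\,[t^d]\,\phi(t)^z,\qquad \phi(t)=qe^{-pt}+pe^{qt}.
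\]
This is a polynomial in $z$, unchanged by swapping $p$ and $q$. At a positive integer $z=n$ it equals $\E[(S-np)^d]>0$, where $S\sim\mathrm{Binom}(n,p)$.

\subsubsection{Polynomial Formulas}
A \emph{variable} is a polynomial in $n$ whose coefficients are arbitrary real functions of $p$. A \emph{polynomial formula} in variables $g_1,\ldots,g_k$ is an identity $\mu_d=\sum_\alpha c_\alpha g^\alpha$, valid for all integers $n\geqslant1$ and all $p$. Here the sum is finite and the $g^\alpha$ are monomials. Its \emph{cancellation factor} is
\[
\kappa(n,p)=\frac{\sum_\alpha|c_\alpha g^\alpha|}{\mu_d(n,p)}.
\]
Relative errors $\varepsilon$ in the terms cause a relative error of up to $\kappa\varepsilon$ in the sum. Thus $\log\kappa$ measures the number of digits lost.

\subsubsection{Formulas with Differences}
A \emph{formula with $r$ differences} is a finite expression in $+,\times,\div$, without branching. Its inputs are $n,n-a_1,\ldots,n-a_r$, with real $a_i$. It may use real constants of either sign that depend arbitrarily on $p$. For every integer $n\geqslant1$ it must return $\mu_d(n,p)$ without dividing by zero.

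The formula is \emph{cancellation-free} if, on all these inputs, no addition has one positive and one negative operand. Let $r(d)$ be the least number of differences in such a formula. The stable formula of~\cite{skorski} shows that $r(d)\leqslant d/2-1$.

\subsubsection{Partitions}
The symbol $\cP$ ranges over partitions of $\{1,\ldots,d\}$ into blocks of size at least two, and $|\cP|\leqslant m$ is the number of blocks. For $B\in\cP$, let $\nu(B)$ count the blocks $B'$ with $\min B'<\min B<\max B'$. If the blocks are ordered by their minima, the $i$-th has $\nu(B)\leqslant i-1$. We use the following instance of the path expansion of~\cite{flajolet,viennot}, which we reprove for completeness.

\begin{proposition}[Partition Expansion]\label{prop:part}
For all complex $z$,
\begin{equation}\label{eq:part}
\mu_d(z,p)=\sum_{\cP}v^{|\cP|}\,w^{m-|\cP|}\prod_{B\in\cP}\bigl(z-\nu(B)\bigr).
\end{equation}
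\end{proposition}

\subsection{Results}

\subsubsection{Formulas in Fixed Variables}
The variance formula is the expansion of $\mu_d$ in the variables $n$ and $v$. We first bound its loss from below.

\begin{theorem}[Loss of the Variance Formula]\label{thm:variance}
For even $d\geqslant6$ and $n\geqslant d$, the variance formula has
\[
\log\kappa(n,\tfrac12)\geqslant c\,\min\Bigl\{d^3/n,\ \sqrt{d^3/n}\Bigr\}.
\]
\end{theorem}

Multiplying out \eqref{eq:part} and collecting terms gives a polynomial in $n,v,w$. We call it the \emph{homogeneous formula}; Table~\ref{tab:hom} lists the first cases. It loses fewer digits, and no fixed choice of variables does asymptotically better.

\begin{theorem}[Optimal Polynomial Formula]\label{thm:poly}
Let $d$ be even and $n\geqslant d$.
\begin{enumerate}
\item[(a)] The homogeneous formula has $m(m+1)/2$ terms, as many as the variance formula. For every $p$ it satisfies
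\[
\log\kappa(n,p)\leqslant\frac{d^2}{6n}\Bigl(1+\frac dn\Bigr).
\]
\item[(b)] Take any finite set of variables. Suppose that at $p=\frac12$ each of them either vanishes identically or has all its complex zeros in $|z|\leqslant R$. Then every polynomial formula in these variables satisfies
\[
\log\kappa(n,\tfrac12)\geqslant\frac{d^2}{6n}\Bigl(1-\frac d{2n}-\frac{12R+2}{d}\Bigr).
\]
\end{enumerate}
\end{theorem}

If the variables do not depend on $d$, neither does $R$. The two bounds are then asymptotically equal as $d\to\infty$ and $n/d\to\infty$. Part (b) places no limit on the degree or the number of terms, and the variables may be algebraically dependent.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
$d$\quad & $\mu_d(n,p)$\\
\midrule
2 & $nv$\\
4 & $3n^2v^2+nv(w-2v)$\\
6 & $15n^3v^3+n^2v^2(25w-30v)+nv(w^2-22vw+16v^2)$\\
8 & $105n^4v^4+n^3v^3(490w-420v)+n^2v^2(119w^2-1204vw+588v^2)$\\
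  & $\quad{}+nv(w^3-114vw^2+720v^2w-272v^3)$\\
\bottomrule
\end{tabular}
\caption{The homogeneous formula, with $v=p(1-p)$ and $w=(1-2p)^2$.}
\label{tab:hom}
\end{table}

\subsubsection{Cancellation-Free Formulas}
We now allow division, and inputs that depend on $d$. Let $\rho$ be the unique solution in $(5.5,5.6)$ of
\begin{equation}\label{eq:rho}
\min_{x>0}\frac{\cosh x}{x^{\rho}}=\max_{y\geqslant\pi/2}\frac{|\cos y|}{y^{\rho}},
\end{equation}
and put $\gamma=1/\rho$. Numerically, $\rho\approx5.584$ and $\gamma\approx0.179$.

\begin{theorem}[Least Number of Differences]\label{thm:diff}
For even $d$,
\[
r(d)=\gamma d+O(1).
\]
More precisely, there is an integer $J\leqslant\gamma d+C$ such that the following hold.
\begin{enumerate}
\item[(a)] Every cancellation-free formula has at least $\gamma d-C$ differences, even if it is only required to work for $p=\frac12$.
\item[(b)] A single cancellation-free formula in $v,w$ and $n,n-1,\ldots,n-J$, with numerical constants, works for all $p$.
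\item[(c)] For each fixed $p$ there is a cancellation-free formula in $n,n-1,\ldots,n-J-1$ with $O(d^3)$ operations. The implied constant is absolute.
\end{enumerate}
\end{theorem}

Asymptotically, then, about $64\%$ of the differences in the stable formula can be removed, and no more.

\subsubsection{Conditioning Below the Threshold}
With fewer differences, cancellation is necessarily severe. Regard the inputs $y_0=n$ and $y_i=n-a_i$ of a formula as independent, so that it computes a rational function $F(y_0,\ldots,y_r)$. Its \emph{condition number} with respect to these inputs is
\[
\mathrm{cond}=\sum_{i=0}^r\frac{|y_i\,\partial_iF|}{|F|}.
\]
If $F$ is a polynomial of degree $D$, then $\kappa\geqslant\mathrm{cond}/D$.

\begin{theorem}[Price of Missing Differences]\label{thm:cond}
Let $d$ be even and $r\leqslant\gamma d-C$. Every formula with $r$ differences has, at $p=\frac12$ and some integer $1\leqslant n\leqslant r+1$,
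\[
\mathrm{cond}\geqslant c\,\max\Bigl\{100^{\gamma d-r},\ \Bigl(\frac{d}{7(r+1)}\Bigr)^{d}\Bigr\}.
\]
\end{theorem}

\begin{remark}[Scope]
The lower bounds concern a single formula valid for all $n\geqslant1$, as in~\cite{skorski}. They do not apply to programs that branch or loop on $n$. We give no size bound in Theorem~\ref{thm:diff}(b). In part (c), both the shape of the formula and its constants depend on $p$.
\end{remark}

\subsection{Organization}
Section~\ref{sec:proofs} proves Proposition~\ref{prop:part} and Theorems~\ref{thm:variance}--\ref{thm:diff}. Section~\ref{sec:app} derives Theorem~\ref{thm:cond}, and Section~\ref{sec:concl} lists what remains open.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:part}}

We have $\phi''=\delta\phi'+v\phi$, so $h=\phi'/(v\phi)$ satisfies $h'=1+\delta h-vh^2$ and $h(0)=0$. For $f_k=\phi^zh^k$ this gives
\[
f_k'=(z-k)v\,f_{k+1}+k\delta\,f_k+k\,f_{k-1},
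\]
with $f_0(0)=1$ and $f_k(0)=0$ for $k\geqslant1$. Hence $\mu_d=f_0^{(d)}(0)$ is a weighted sum over paths of length $d$ from height $0$ to height $0$. From height $k$, an up, level or down step has weight $(z-k)v$, $k\delta$ or $k$ respectively.

Now build a partition by reading $1,\ldots,d$ in order, and let $k$ be the number of open blocks. The next element opens a block, or continues one of the $k$ open blocks, or closes one of them. These are the three kinds of step. Block $B$ opens at height $\nu(B)$, and there are $d-2|\cP|$ level steps. This gives \eqref{eq:part}. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}

The variance formula $V(n,v)$ is \eqref{eq:part} with $w=1-4v$. At $v=\frac14$, the absolute values of its terms add up to at least
\[
V(-n,-\tfrac14)=\sum_{\cP}4^{-|\cP|}2^{m-|\cP|}\prod_B(n+\nu(B))\geqslant\Bigl(\frac n4\Bigr)^m\sum_{\cP}\Bigl(\frac8n\Bigr)^{m-|\cP|}.
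\]
At $p=\frac12$ only pairings contribute to \eqref{eq:part}, so $\mu_d(n,\frac12)\leqslant(d-1)!!\,(n/4)^m$.

The number of partitions into $2j$ triples and $m-3j$ pairs is
\[
(d-1)!!\,\frac{m!}{(m-3j)!}\,\frac{(2/9)^j}{(2j)!},
\]
and each has $m-j$ blocks. Using $m!/(m-3j)!\geqslant(m/e)^{3j}$ and $9e^3/2<100$, we obtain
\[
\kappa(n,\tfrac12)\geqslant\sum_{0\leqslant j\leqslant m/3}\frac{\xi^{2j}}{(2j)!},\qquad \xi=\frac1{10}\sqrt{\frac{d^3}{n}}\leqslant\frac d{10}.
\]
If $\xi\leqslant8$, the first two terms give $\log\kappa\geqslant c\xi^2$. If $\xi>8$, the term $j=\lfloor\xi/4\rfloor\leqslant m/3$ is at least $4^j$, so $\log\kappa\geqslant c\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

\paragraph{Number of terms.}
The monomials in \eqref{eq:part} are $n^iv^jw^{m-j}$ with $1\leqslant i\leqslant j\leqslant m$, and every contribution has sign $(-1)^{j-i}$. Each monomial occurs, since some partition has $\nu$-values $0,1,\ldots,j-1$. After substituting $w=1-4v$, every contribution to $n^iv^j$ again has sign $(-1)^{j-i}$. So both formulas have $m(m+1)/2$ terms.

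\paragraph{A random partition.}
Choose $\cP$ with probability proportional to $(nv)^{|\cP|}w^{m-|\cP|}$. By the sign pattern, the cancellation factor of the homogeneous formula is
\[
K(n,p)=\frac{\E\prod_B(1+\nu(B)/n)}{\E\prod_B(1-\nu(B)/n)}.
\]
For $0\leqslant\nu\leqslant m<n$ we have
\[
\frac{\nu}{n+m}\leqslant\log\Bigl(1+\frac\nu n\Bigr)\leqslant\frac\nu n\leqslant-\log\Bigl(1-\frac\nu n\Bigr)\leqslant\frac\nu{n-m}.
\]
With $N=\sum_B\nu(B)$, Jensen's inequality therefore gives
\begin{equation}\label{eq:K}
\frac{e^{\E N/(n+m)}}{\E e^{-N/n}}\leqslant K(n,p)\leqslant e^{\E N/(n-m)}\,\E e^{N/n}.
\end{equation}

The variable $N$ counts the pairs of blocks whose spans $[\min B,\max B]$ intersect. Condition on the block sizes $d_1,\ldots,d_k$. The partition is then uniform, so it can be generated by giving block $i$ its own $d_i$ independent uniform points in $[0,1]$ and ranking all the points. Blocks of sizes $a,b\geqslant2$ have intersecting spans with probability
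\[
1-2\Big/\binom{a+b}{a}\leqslant\frac{ab}{6}.
\]
Indeed, equality holds for $a=b=2$, and otherwise $ab\geqslant6$. Hence the conditional mean $\bar N$ of $N$ satisfies
\[
\bar N\leqslant\frac16\sum_{i<j}d_id_j=\frac{d^2-\sum_i d_i^2}{12}\leqslant L:=\frac{d(d-2)}{12},
\]
with equality for pairings. There are at most $m$ independent blocks, and resampling one changes $N$ by at most $m$. The bounded differences inequality~\cite{mcdiarmid} gives, conditionally on the sizes,
\begin{equation}\label{eq:mcd}
\E e^{t(N-\bar N)}\leqslant e^{t^2m^3/8}\qquad(t\in\mathbb R).
\end{equation}

\paragraph{Part (a).}
By \eqref{eq:K}, \eqref{eq:mcd} and $n\geqslant2m$,
\[
\log K(n,p)\leqslant\frac L{n-m}+\frac Ln+\frac{m^3}{8n^2}\leqslant\frac{d^2}{6n}\Bigl(1+\frac d{2n}+\frac{3d}{32n}\Bigr).
\]

\paragraph{Part (b).}
Since $\kappa\geqslant1$, we may assume $d\geqslant12R$. Put $p=\frac12$ and $n'=n-2R\geqslant n/2$. If $|a|\leqslant R$, then $|-n'-a|\leqslant n-R\leqslant|n-a|$. Factoring the variables gives $|g_i(-n')|\leqslant|g_i(n)|$ for each $i$.

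The formula is an identity between polynomials in $n$, so it also holds at $-n'$. Thus
\[
\kappa(n,\tfrac12)\geqslant\frac{|\mu_d(-n',\frac12)|}{\mu_d(n,\frac12)}=\frac{\E\prod_B(n'+\nu(B))}{\E\prod_B(n-\nu(B))}\geqslant\Bigl(\frac{n'}n\Bigr)^mK(n,\tfrac12).
\]
Here $\cP$ is a pairing, so $\bar N=L$. Also $(n'/n)^m\geqslant e^{-2Rd/n}$. By \eqref{eq:K} and \eqref{eq:mcd},
\begin{align*}
\log\kappa(n,\tfrac12)&\geqslant\frac L{n+m}+\frac Ln-\frac{m^3}{8n^2}-\frac{2Rd}n\\
&\geqslant\frac{d^2}{6n}\Bigl(1-\frac2d-\frac d{4n}-\frac{3d}{32n}-\frac{12R}d\Bigr).
\end{align*}
This implies the stated bound. \qed

\subsection{The Constant $\gamma$ and a Contour Integral}

\paragraph{The constant.}
Let $U_1(\rho)$ and $U_2(\rho)$ be the logarithms of the left and right sides of \eqref{eq:rho}, for $\rho\in[5.5,5.6]$. The minimiser $x_*$ solves $x\tanh x=\rho$, so $5.5<x_*<5.7$. A maximiser $y_*$ cannot exceed $\pi$, and so it is the unique solution of $y\tan y=-\rho$ in $(\pi/2,\pi)$. It follows that $(U_1-U_2)'=\log(y_*/x_*)<0$.

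The bounds $\cosh x\geqslant e^x/2$ and $|\cos y|\leqslant y-\pi/2$ give $U_1(5.5)>-4.57$ and $U_2(5.5)<-4.63$. The test points $x=5.6$ and $y=1.9$ give $U_1(5.6)<-4.74$ and $U_2(5.6)>-4.73$. So $\rho$ is well defined.

From now on $\rho$ is this solution. We write
\[
M=U_1(\rho)=U_2(\rho),\qquad f(y)=\log|\cos y|-\rho\log y.
\]
The maximum $f(y_*)=M$ is unique on $[\pi/2,\infty)$. It is also non-degenerate, since $f''(y_*)=-1-(\rho^2-\rho)/y_*^2<0$.

\paragraph{The contour.}
For $p\leqslant\frac12$ put $\ell=\frac12\log(q/p)$, so that $\delta=\tanh\ell$, and let
\[
\psi(t)=e^{\delta(t-\ell)}\cosh(t-\ell).
\]
Then $\phi(2t)=\psi(t)/\psi(0)$. Slit the plane along $\{\ell+iy:|y|\geqslant\pi/2\}$, which contains all zeros of $\psi$. We use the branch of $\log\psi$ that is real on the real axis. It is given by
\[
\log\cosh s=\pm s-\log2+\log(1+e^{\mp2s})\qquad\text{for }\pm\mathrm{Re}\,s>0,
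\]
so $|\mathrm{Im}\log\psi(t)|\leqslant2|t|+\pi/2$. For $\mathrm{Re}\,z>0$ and $x>0$, Cauchy's formula on the slit disc $|t|<x$ gives
\begin{equation}\label{eq:contour}
\frac{2^d\psi(0)^z}{d!}\mu_d(z,p)=\Ic+\Is,\qquad \Ic=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\psi(xe^{i\theta})^z}{(xe^{i\theta})^{d}}\,\mathrm d\theta.
\end{equation}
Here $\Is$ is the integral of $\psi(t)^zt^{-d-1}/(2\pi i)$ along both banks of the parts of the slits inside the disc.

The Taylor coefficients of $\psi$ are non-negative, because $\phi^{(j)}(0)=v(q^{j-1}-(-p)^{j-1})$ for $j\geqslant1$. Applying the triangle inequality while keeping the terms of degrees $0$ and $2$ together, we get
\begin{equation}\label{eq:gauss}
|\psi(xe^{i\theta})|\leqslant\psi(x)\,e^{-c\sin^2\theta}.
\end{equation}
This holds uniformly for $(\ell,x)$ in any fixed compact subset of $[0,\infty)\times(0,\infty)$.

\subsection{Oscillation Below $\gamma d$}

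\begin{proposition}[Oscillation]\label{prop:osc}
Let $p=\frac12$ and $1\leqslant z\leqslant\gamma d-C$. If $z=j+\frac12$ with $j$ an integer, then $\mu_d(z,\frac12)$ has sign $(-1)^{m+j+1}$. If $z$ is an integer, then
\[
\frac{|\partial_z\mu_d(z,\frac12)|}{\mu_d(z,\frac12)}\geqslant c\,\max\Bigl\{100^{\gamma d-z},\ \Bigl(\frac d{7z}\Bigr)^d\Bigr\}.
\]
\end{proposition}

\begin{proof}
Here $\psi=\cosh$. Take $x=x_*\in(3\pi/2,5\pi/2)$ in \eqref{eq:contour}. On the right and left banks of the upper slit, $\arg\psi(iy)$ equals $\pm\pi$ for $y<3\pi/2$ and $\pm2\pi$ for $3\pi/2<y\leqslant x_*$. The two slits contribute equally, so
\begin{equation}\label{eq:slit}
\Is=\frac{2(-1)^{m+1}}{\pi}\bigl(B_1\sin\pi z+B_2\sin2\pi z\bigr).
\end{equation}
Here $B_1$ and $B_2$ are the integrals of $|\cos y|^zy^{-d-1}$ over $[\pi/2,3\pi/2]$ and $[3\pi/2,x_*]$. The shift $y\mapsto y-\pi$ shows that $B_2\leqslant2^{-d}B_1$. Since $z\leqslant\gamma d$, integrating over $|y-y_*|\leqslant c/\sqrt d$ gives
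\begin{equation}\label{eq:B1}
B_1\geqslant\int_{\pi/2}^{3\pi/2}e^{\gamma d f(y)}\frac{\mathrm dy}{y}\geqslant\frac{c\,e^{\gamma dM}}{\sqrt d}.
\end{equation}

Put $\Delta=\gamma d-z$. The function $\log\psi$ is bounded on the circle, so \eqref{eq:gauss} yields
\[
|\Ic|+|\partial_z\Ic|\leqslant\frac{C(\cosh x_*)^z}{x_*^{d}\sqrt z}=\frac{C\,e^{\gamma dM}}{\sqrt z}(\cosh x_*)^{-\Delta}\leqslant C\,100^{-\Delta}B_1.
\]
The last step uses \eqref{eq:B1}, $\cosh x_*>122$ and $d/z\leqslant\rho(1+\Delta)$.

Now let $\Delta$ exceed a large constant. At half-integers, \eqref{eq:slit} dominates $\Ic$ and gives the sign. At integers, $\Is=0$ and $|\partial_z\Is|\geqslant2B_1-4B_2$. Therefore
\[
|\partial_z\mu_d|\geqslant2^{-d}d!\,B_1,\qquad \mu_d\leqslant C\,100^{-\Delta}\,2^{-d}d!\,B_1,
\]
which proves the first bound.

For the second, use $\mu_d(z,\frac12)\leqslant(z/2)^d$ at integers $z$. By \eqref{eq:B1} and Stirling's formula, the ratio is at least $c(d\,e^{\gamma M-1}/z)^d$. Finally, $\cosh x\geqslant e^x/2$ gives $M\geqslant\rho-\log2-\rho\log\rho$, so $e^{\gamma M-1}\geqslant\gamma2^{-\gamma}>\frac17$. \qed
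\end{proof}

\subsection{No Zeros Above $\gamma d$}

The constructions must work for every $p$. The following lemma will show that no biased coin has a larger threshold than the fair one.

\begin{lemma}[Comparison with the Fair Coin]\label{lem:key}
\begin{enumerate}
\item[(i)] If $0\leqslant\ell\leqslant\frac43$, then $\log\psi(x)-\rho\log x\geqslant M$ for all $x>0$.
\item[(ii)] If $\ell\geqslant\frac43$ and $x\geqslant\tau\geqslant\sqrt{\ell^2+\pi^2/4}$, then $\log\psi(x)>\rho\log(x/\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\ell>0$ and that $x$ minimises the left side. Then $x(\delta+\tanh(x-\ell))=\rho$, so $x\geqslant\rho/(1+\delta)$. The function $\ell(1+\delta)^2/\delta$ increases with $\ell$, and at $\ell=\frac43$ it is below $5.4<\rho$. Hence $x\geqslant\ell(1+\delta)/\delta$, that is, $\delta(x-\ell)\geqslant\ell$. So $\psi(x)\geqslant e^\ell\cosh(x-\ell)\geqslant\cosh x$, and the claim follows from the definition of $M$.

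(ii) Here $\delta>\frac{13}{15}$ and $\tau>2.06$. Put $s=x-\ell$. Since $\tau-\ell\geqslant\pi^2/(8\tau)$, we have $s\geqslant x-\tau+1.23/\tau>0$. It suffices to show that
\[
E:=\tfrac{13}{15}s+\log\cosh s-5.6\log(x/\tau)>0.
\]
We use $\log\cosh s\geqslant\max\{0,s-0.7\}$.

Suppose first that $\tau\leqslant3$. Then
\[
E\geqslant\tfrac{28}{15}(x-\tau)+2.29/\tau-0.7-5.6\log(x/\tau),
\]
and the right side is least at $x=3$. Apply $1-t+\log t\geqslant-(1-t)^2/(2t)$, valid for $0<t\leqslant1$, with $t=\tau/3$. This gives
\[
\tau E\geqslant2.29-0.7\tau-\tfrac{14}{15}(3-\tau)^2.
\]
The right side is concave in $\tau$, and is positive at $\tau=2.06$ and at $\tau=3$.

Suppose now that $\tau\geqslant3$, and put $a=5.6/\tau-\frac{13}{15}\leqslant1$. From $\log(x/\tau)\leqslant(x-\tau)/\tau$ we get
\[
E\geqslant\log\cosh s-as+6.88/\tau^2.
\]
This is positive if $a\leqslant0$. Otherwise $\log\cosh s\geqslant a(s-0.7)$, so $\tau^2E\geqslant0.6\tau^2-3.92\tau+6.88$. This quadratic has negative discriminant. \qed
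\end{proof}

\begin{proposition}[Zero-Free Sector]\label{prop:free}
For all even $d$ and all $0<p<1$, we have $\mu_d(u+i\eta,p)\neq0$ whenever $u\geqslant\gamma d+C$ and $|\eta|\leqslant u/d^2$.
\end{proposition}

\begin{proof}
Write $z=u+i\eta$. By symmetry, assume $p\leqslant\frac12$.

\emph{Step 1: large $u$.} If $u\geqslant m$, each product in \eqref{eq:part} has argument at most $m|\eta|/(u-m+1)\leqslant\frac14$ in absolute value. So $\mathrm{Re}\,\mu_d>0$. For large $C$ this covers all bounded $d$. From now on $d$ is large, $\gamma d\leqslant u<m$ and $|\eta|\leqslant1/(2d)$.

\emph{Step 2: small $p$.} Assume $w\geqslant\frac12$. The terms of \eqref{eq:part} with $|\cP|\leqslant u$ again have argument at most $m|\eta|\leqslant\frac14$ in absolute value. Let $k=\lceil d/12\rceil\leqslant u$. Using block sizes between $2$ and $12$, we find at least $d!/(k!\,(12!)^k)$ partitions with $k$ blocks. Each has $\prod_B|z-\nu(B)|\geqslant k!$. So the terms with $|\cP|\leqslant u$ have total real part at least $C^{-d}d^dv^k$.

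There are at most $d^d/j!$ partitions with $j$ blocks, and $|z-\nu(B)|\leqslant d$. So the terms with $|\cP|>u>d/6$ have total modulus at most $e^dd^dv^{d/6}$. As $d/6-k\geqslant d/24$ for large $d$, there is an absolute $p_0>0$ such that $\mathrm{Re}\,\mu_d>0$ for $p\leqslant p_0$.

\emph{Step 3: the circle.} Let $p_0\leqslant p\leqslant\frac12$, and put
\[
\Lambda(t)=t\psi'(t)/\psi(t)=t\bigl(\delta+\tanh(t-\ell)\bigr).
\]
This function increases from $0$ to $\infty$ on $t\geqslant0$. In \eqref{eq:contour}, choose $x>0$ with $\Lambda(x)=d/u\in(2,\rho]$. Then $(\ell,x)$ stays in a fixed compact subset of $[0,\infty)\times(0,\infty)$. Set $T=\psi(x)^ux^{-d}u^{-1/2}$. We claim that, for all large $d$,
\begin{equation}\label{eq:main}
\mathrm{Re}\,\Ic\geqslant cT.
\end{equation}

It suffices to show that every sequence of parameters with $d\to\infty$ has a subsequence on which $\Ic/T$ has a positive limit. Pass to a subsequence on which $\ell$, $x$ and $\omega=(\psi(-x)/\psi(x))^u\in(0,1]$ converge. Let $b=\lim x\Lambda'(x)>0$. Substitute $\theta=s/\sqrt u$ on the right half of the circle and $\theta=\pi+s/\sqrt u$ on the left half. After division by $\psi(x)^ux^{-d}$, both integrands are bounded by $Ce^{-cs^2}$. This follows from \eqref{eq:gauss} and the bound on $\mathrm{Im}\log\psi$.

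For fixed $s$, Taylor's formula and $\eta\to0$ show that the right integrand tends to $e^{-bs^2/2}$. Since $d$ is even, the left integrand equals
\[
\omega\exp\Bigl(is\sqrt u\,\bigl(\Lambda(-x)-\Lambda(x)\bigr)+\tfrac12x\Lambda'(-x)s^2+o(1)\Bigr).
\]
If $\omega\to0$, this tends to zero. Otherwise, note that the cubic Taylor term gives $\psi(x)-\psi(-x)\geqslant c\delta$, which forces $\delta=O(1/u)$. As $\Lambda$ is even when $\delta=0$, we then have $\Lambda(-x)-\Lambda(x)=O(1/u)$ and $x\Lambda'(-x)\to-b$. In both cases the left integrand tends to $(\lim\omega)e^{-bs^2/2}$. By dominated convergence, $\Ic/T\to(1+\lim\omega)/\sqrt{2\pi b}$. This proves \eqref{eq:main}.

\emph{Step 4: the slits.} Consider a point $t=\ell\pm iy$ with $y\geqslant\pi/2$ and $\tau=|t|\leqslant x$. There $|\psi(t)|=|\cos y|$, and
\[
\frac{|\psi(t)^zt^{-d}|}{\psi(x)^ux^{-d}}\leqslant C\,e^{-\gamma dH}\Bigl(\frac{|\cos y|}{\psi(x)}\Bigr)^{u-\gamma d},\qquad H=\log\frac{\psi(x)}{|\cos y|}-\rho\log\frac x\tau.
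\]
Since $x-\ell\geqslant\sqrt{\ell^2+\pi^2/4}-\ell\geqslant c$, we have $\psi(x)\geqslant e^c$.

If $\ell\leqslant\frac43$, Lemma~\ref{lem:key}(i) and $\tau\geqslant y$ give $H\geqslant M-f(y)\geqslant c(y-y_*)^2$ on the bounded range of $y$. If $\ell\geqslant\frac43$, Lemma~\ref{lem:key}(ii) and compactness give $H\geqslant c$. In both cases $\int e^{-\gamma dH}\,\mathrm dy\leqslant C/\sqrt d$, and therefore
\[
|\Is|\leqslant C\,T\,e^{-c(u-\gamma d)}.
\]
Once $u-\gamma d$ exceeds a large constant, \eqref{eq:main} shows that $\Ic+\Is\neq0$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diff}}

\paragraph{Part (a).}
Fix a cancellation-free formula for $p=\frac12$. Suppose that an interval $I=[j,j+1]$, with $j$ a positive integer, contains at most one of the distinct numbers $a_i$. Let $I'$ be $I$ with that number, if any, removed. Every connected component of $I'$ contains $j$ or $j+1$.

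We claim that each subformula, as a rational function of $n$, is either identically zero or has no zeros and no poles in $I'$. This holds for inputs and constants, and it is preserved by products and quotients. Consider a sum of two such functions, neither identically zero. On each component of $I'$ both have constant sign. These signs agree at an integer, because the formula is cancellation-free. So the sum has no zeros or poles there, which proves the claim.

The output agrees with $\mu_d(\cdot,\frac12)$ at all positive integers, hence identically. It is positive at $j$ and $j+1$. By the claim it is positive on $I'$, and so non-negative on $I$.

By Proposition~\ref{prop:osc}, $\mu_d(j+\frac12,\frac12)<0$ whenever $j\equiv m\pmod2$ and $1\leqslant j\leqslant\gamma d-C$. The corresponding intervals $[j,j+1]$ are disjoint, and there are at least $\gamma d/2-C$ of them. Each must contain two of the $a_i$. This proves (a).

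\paragraph{Part (b).}
We use the following case of Krivine's theorem (\cite{krivine}; see also \cite[Chapter~5]{prestel}).
\begin{quote}
Let $h_1,\ldots,h_k\in\mathbb R[X,Y]$ include $X,1-X,Y,1-Y$. Every polynomial that is strictly positive on $\{h_1\geqslant0,\ldots,h_k\geqslant0\}$ can be written as a polynomial in $h_1,\ldots,h_k$ with non-negative coefficients.
\end{quote}
Let $J=\lceil\gamma d+C\rceil$, with $C$ from Proposition~\ref{prop:free}. By that proposition and continuity, $\mu_d(z,p)>0$ for all real $z\geqslant J$.

Put $X=nv/(nv+w)$ and $Y=1/n$. Then \eqref{eq:part} reads
\[
\mu_d(n,p)=nv\,(nv+w)^{m-1}P(X,Y),
\]
where
\[
P(X,Y)=\sum_{\cP}X^{|\cP|-1}(1-X)^{m-|\cP|}\prod_B\bigl(1-\nu(B)Y\bigr).
\]
Take as generators $X,1-X,Y,1-Y$, together with $(1-jY)(1-(j+1)Y)$ for $1\leqslant j<J$. They define the set
\[
[0,1]\times\bigl([0,\tfrac1J]\cup\{1,\tfrac12,\ldots,\tfrac1J\}\bigr).
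\]
We check that $P>0$ on this set. For $X=0$ we have $P=1$, and for $Y=0$ positivity is clear from the sum. Every other point comes from $z=1/Y$ and some $p\in(0,\frac12]$. There $\mu_d(z,p)>0$, since $z$ is a positive integer or $z\geqslant J$.

So $P$ is a polynomial with non-negative coefficients in
\[
\frac{nv}{nv+w},\quad\frac w{nv+w},\quad\frac1n,\quad\frac{n-1}n,\quad\frac{(n-j)(n-j-1)}{n^2}\quad(1\leqslant j<J).
\]
All of these are non-negative at positive integers $n$. The resulting formula is cancellation-free.

\paragraph{Part (c).}
Fix $p$. The real zeros of $\mu_d(\cdot,p)$ are less than $J$. The polynomial is positive at positive integers, so each interval $(j,j+1)$ with $j\geqslant1$ contains an even number of zeros, counted with multiplicity. Pair the zeros within each such interval, and pair the non-real zeros with their conjugates.

Then $\mu_d$ is a positive constant times at most $m$ factors. The linear factors have the form $(n-1)+(1-a)$ with $a<1$, which is cancellation-free. The others are quadratics $Q(n)=(n-a)^2+b$, with real $a,b$, that are positive at all integers. There are three cases.

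If $a\leqslant1$, the zeros are non-real. So $b>0$ and $Q=((n-1)+(1-a))^2+b$.

If $1<a\leqslant J$, choose an integer $1\leqslant j\leqslant J$ with $|a-j|\leqslant\frac12$. With $\lambda=\frac12+j-a\in[0,1]$,
\[
Q(n)=\lambda(n-j+1)(n-j)+(1-\lambda)(n-j)(n-j-1)+Q(j).
\]
All three terms are non-negative at integers.

If $a>J$, the zeros are $Ae^{\pm i\alpha}$ with $A>0$ and $0<\alpha<\pi/2$. Proposition~\ref{prop:free} gives $\tan\alpha>d^{-2}$, so $k=\lceil\pi/\alpha\rceil=O(d^2)$. With $s=n/A$, the recurrence $\sin(j+1)\alpha+\sin(j-1)\alpha=2\cos\alpha\sin j\alpha$ gives the classical identity (cf.~\cite{poincare})
\[
\frac{Q(n)}{A^2}=s^2-2s\cos\alpha+1=\frac{\sin\alpha-s^{k-1}\sin k\alpha+s^k\sin(k-1)\alpha}{\sum_{j=0}^{k-2}s^j\sin(j+1)\alpha}.
\]
Since $(k-1)\alpha<\pi\leqslant k\alpha<2\pi$, the numerator and denominator have non-negative coefficients. Horner's rule evaluates them without cancellation in $O(d^2)$ operations.

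Multiplying the factors gives a formula with $O(d^3)$ operations. \qed

\section{Applications}\label{sec:app}

\subsection{Proof of Theorem~\ref{thm:cond}}

Each $a_i$ lies at distance less than $\frac12$ from at most one integer. So there is $n\in\{1,\ldots,r+1\}$ at which $|y_i|\geqslant\frac12$ for all $i=0,\ldots,r$.

The rational function $F(z,z-a_1,\ldots,z-a_r)$ agrees with $\mu_d(z,\frac12)$ at all positive integers, hence identically. By the chain rule at $z=n$,
\[
|\partial_z\mu_d(n,\tfrac12)|\leqslant\sum_i|\partial_iF|\leqslant2\sum_i|y_i\,\partial_iF|=2\,\mathrm{cond}\cdot\mu_d(n,\tfrac12).
\]
The theorem now follows from Proposition~\ref{prop:osc} and $n\leqslant r+1$. \qed

\section{Conclusion}\label{sec:concl}

For even orders, both formulas of~\cite{skorski} can be improved, and we have found the limit in each case. In fixed polynomial variables, the best worst-case loss is asymptotic to $d^2/(6n)$ as $d$ and $n/d$ grow. A branch-free rational formula that avoids cancellation for all $n$ needs $\gamma d+O(1)$ differences, and this many suffice. We have not treated odd orders or computed the $O(1)$ term. It also remains open whether the formula of Theorem~\ref{thm:diff}(b), which works for all $p$ at once, can be made of polynomial size.

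\end{document}
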